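\documentclass[12pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\triangleright}

\begin{document}
\title{Exactly Optimal Bayesian Quickest Change-Point Detection with Unknown Post-Change Parameters Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a known post-change distribution, Bayesian quickest change-point detection is solved exactly by comparing one recursive statistic with a threshold. This paper shows that no general algorithmic solution exists once the post-change distribution is only known to lie in a finite set. Let the geometric prior have a rational parameter $\rho$, and let the false alarm level $\alpha$ be rational, small enough, and not a power of $1-\rho$. We construct a model with a finite alphabet, rational probabilities and 16 equally likely post-change distributions in which no algorithm, randomized or not, attains the minimal average delay. With 84 distributions the same holds for the worst-case delay. We also construct finite models of growing size in which no procedure with polynomial online cost comes within $\exp(-|\log\alpha|^{\delta})$ of the minimal delay, for a prescribed $\delta\in(0,1]$, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Finally, we consider $L$ independent Gaussian sources, the $l$th of which has $I_l$ positive candidate means. For any positive weights on the candidates, an exactly optimal procedure whose memory is a continuously differentiable statistic needs $\prod_l I_l$ real registers, which is the size of the full bank of Shiryaev--Roberts charts.
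\end{abstract}

\section{Introduction}\label{sec:intro}
Many monitoring systems must react to a change in the distribution of their data while rarely raising a false alarm. In the Bayesian version of quickest change-point detection (QCD), the change-point is geometric and the observer minimizes the average delay under a bound $\alpha$ on the false alarm probability. When both distributions are known, Shiryaev \cite{Shiryaev} solved this problem exactly. The observer updates one number, the Shiryaev--Roberts (SR) statistic, and stops when it crosses a threshold.

The post-change distribution is seldom known in practice. Geng, Bayraktar and Lai \cite{GBL} run one SR chart for each of $I$ candidate distributions and stop when any chart crosses its threshold. They prove that this multi-chart procedure is first-order optimal at every candidate as $\alpha\to0$. For $L$ independent sources the number of charts is exponential in $L$, and they give a window-based procedure whose cost is linear in $L$. They settle for asymptotic optimality on the grounds that optimal schemes tend to be expensive.

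This leaves open whether the compromise is necessary. With finitely many candidates, the $I$ charts are a sufficient statistic and the optimal stopping region is convex. One might therefore hope for an analogue of Shiryaev's theorem, that is, an explicit test on the charts whose constants are calibrated offline. We prove three results against this hope.
\begin{enumerate}
\item \emph{Every optimal procedure can be uncomputable} (Theorem \ref{thm:main}). This happens in one fixed model with a finite alphabet, rational probabilities and $I=16$. It happens with $I=84$ for the worst-case delay, which involves no prior on the candidates. In contrast, finite rational models with $I=1$ always have a computable optimal procedure (Proposition \ref{prop:known}).
\item \emph{Near-exact optimality can be intractable} (Theorem \ref{thm:pspace}). In a sequence of finite models with growing $I$, any procedure with excess delay at most $\exp(-|\log\alpha|^\delta)$ solves a $\mathsf{PSPACE}$-complete problem while it runs. Offline design does not help, because the instance is supplied by the observations.
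\item \emph{The exponential bank of charts is minimal} (Theorem \ref{thm:gauss}). For independent Gaussian sources with positive candidate means, no smooth statistic of smaller fixed dimension supports an exactly optimal procedure for the weighted delay.
\end{enumerate}
The first two results are worst-case statements. Their models are built for the purpose from rare letters, and the delay at stake is tiny. They rule out a general exact solution, but they do not say that good approximate procedures are hard to find. The third result concerns a standard model.

Earlier work on unknown post-change parameters follows two lines. One proves asymptotic optimality of simple procedures \cite{GBL,LordenPollak,Tartakovsky}. The other treats the exact problem as Markovian optimal stopping. Bayraktar, Dayanik and Karatzas \cite{BDK} do this for a Poisson process with an unknown new rate. Dayanik, Goulding and Poor \cite{DGP}, whose model contains ours, describe the stopping regions and give convergent approximations. Polynomial-time algorithms are known for some stopping problems with permutation symmetry \cite{NT}, and for bounded optimal stopping at fixed accuracy \cite{GC}. We know of no earlier computability or complexity lower bound for the optimal procedure in this model.

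The closest negative results concern richer models. Partially observed Markov decision problems are $\mathsf{PSPACE}$-hard over a finite horizon \cite{PT} and undecidable over an infinite one \cite{MHC}. Comparing the total variation distance of two hidden Markov models with a threshold is also undecidable \cite{Kiefer}. These reductions place a computation in the transitions of a hidden chain or in the actions of a controller. Here the hidden state moves once, the data are i.i.d.\ before and after, and the only action is to stop. In our construction the data propose computations at random, and the optimal alarm cuts off the incorrect ones. Testing a counter through the equality case of the inequality of arithmetic and geometric means is an idea from probabilistic automata \cite{Daviaud}. The rank argument in Theorem \ref{thm:gauss} is in the spirit of work on finite-dimensional filters \cite{FR}, although we require only that the alarm time be reproduced, not the posterior.

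Section \ref{sec:model} fixes the model. Section \ref{sec:main} states the first two results and Section \ref{sec:ext} the third. Section \ref{sec:proof} contains the proofs, and Section \ref{sec:con} concludes.

\section{Model}\label{sec:model}
\subsection{Problem Formulation}
The change-point $t$ satisfies $P(t=k)=\rho(1-\rho)^{k-1}$ for $k\ge1$, where $0<\rho<1$. Given $t$, the observations $X_1,X_2,\ldots$ are independent. They have density $g$ before $t$ and density $f_\lambda$ from $t$ on. The unknown parameter $\lambda$ lies in a set $\Lambda$ of size $I$. All densities are strictly positive. We write $P_\infty$ and $\E_\infty$ for the law with no change and its expectation.

A \emph{procedure} is a possibly randomized stopping time $\tau$ with values in $\{0,1,\ldots,\infty\}$. Its average detection delay and its probability of false alarm are
\[
\ADD(\tau;\lambda)=\E^{\lambda}[(\tau-t)^+],\qquad \PFA(\tau)=P(\tau<t)=\E_\infty[(1-\rho)^\tau].
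\]
Given positive weights $G(\lambda)$ that sum to one, let $\ADD_G(\tau)=\sum_\lambda G(\lambda)\ADD(\tau;\lambda)$. For $0<\alpha<1-\rho$, the observer's problem is
\begin{equation}\label{eq:B}
\text{minimize }\ADD_G(\tau)\quad\text{subject to }\PFA(\tau)\le\alpha .
\end{equation}

\begin{define}
A \emph{finite model} is one in which the alphabet is finite and $\rho$, $g$, $f_\lambda$ and $G$ are rational. A procedure in a finite model is \emph{computable} if some algorithm evaluates
\[
Q_\tau(w):=P(\tau>n\mid X_1\cdots X_n=w)
\]
to any requested accuracy, for every $n$ and every word $w$ of length $n$.
\end{define}
This covers every program that reaches a decision in each time slot with probability one. The program may toss coins, store the whole past, use any finite precomputed table, and take any amount of time.

\subsection{Other Related Formulations}
The formulation in \cite{GBL} asks for one procedure that minimizes the delay for every $\lambda$. Such a procedure would solve \eqref{eq:B}, and it would also solve the prior-free problem
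\begin{equation}\label{eq:M}
\text{minimize }\max_{\lambda\in\Lambda}\ADD(\tau;\lambda)\quad\text{subject to }\PFA(\tau)\le\alpha .
\end{equation}
The \emph{excess delay} of a feasible procedure in \eqref{eq:B} or \eqref{eq:M} is its objective value minus the optimal value.

Call a finite model \emph{symmetric} if $\Lambda=\mathbb Z_I$ and some permutation of the alphabet preserves $g$ and carries each $f_\lambda$ to $f_{\lambda+1}$. The best delay for known $\lambda$ is then the same for all $\lambda$. So in a symmetric model, \eqref{eq:M} amounts to maximizing the worst-case efficiency ratio of \cite{GBL} at the given $\alpha$.

\section{Multi-Chart Statistics and the Limits of Exact Optimality}\label{sec:main}
\subsection{Multi-chart statistics and optimal stopping}
Let $r_\lambda(x)=f_\lambda(x)/((1-\rho)g(x))$. The SR chart for $\lambda$ is defined by $R^\lambda_0=0$ and $R^\lambda_n=r_\lambda(X_n)(R^\lambda_{n-1}+1)$. For $c>0$, put $b_\lambda=cG(\lambda)$ and $z_n=(b_\lambda R_n^\lambda)_{\lambda\in\Lambda}$. Then
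\[
z_n=T_{X_n}z_{n-1},\qquad (T_xz)_\lambda:=r_\lambda(x)(z_\lambda+b_\lambda).
\]
Write $|z|=\sum_\lambda z_\lambda$. The gain from continuing at $z$ is
\[
\Gamma(z):=\sup_{\tau\ge1}\E_\infty\Big[\sum_{n<\tau}(1-\rho)^n(1-|z_n|)\ \Big|\ z_0=z\Big].
\]
The \emph{regret} $\Reg(\tau)$ is the Bayes risk $\PFA(\tau)+c\,\ADD_G(\tau)$ minus its infimum. The next lemma collects standard facts.

\begin{lem}\label{lem:gain}
(i) The function $\Gamma$ is convex, $\Gamma(z)+|z|$ is nonincreasing in each coordinate, $1\le\Gamma(z)+|z|\le1/\rho$, and
\begin{equation}\label{eq:bellman}
\Gamma(z)=1-|z|+(1-\rho)\E_\infty[\Gamma^+(T_{X_1}z)].
\end{equation}
(ii) For every procedure,
\begin{equation}\label{eq:regret}
\Reg(\tau)=\rho\,\E_\infty\Big[\sum_{n<\tau}(1-\rho)^n\Gamma^-(z_n)+(1-\rho)^\tau\Gamma^+(z_\tau)\Big].
\end{equation}
(iii) If a procedure has zero regret and $\PFA=\alpha$, then it solves \eqref{eq:B}, and every feasible $\tau$ has excess delay at least $\Reg(\tau)/c$.

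(iv) There is a $c>0$ for which every solution of \eqref{eq:B} has zero regret.
\end{lem}
\begin{proof}
A change of measure gives $P^\lambda(t\le n<\tau)=\rho(1-\rho)^n\E_\infty[R_n^\lambda;\tau>n]$. Summing over $n$, we get
\[
\PFA(\tau)+c\,\ADD_G(\tau)=1-\rho\,\E_\infty\sum_{n<\tau}(1-\rho)^n(1-|z_n|).
\]
The gain of a fixed $\tau$ is affine in $z$, and its terms with $n\ge1$ are nonincreasing in $z$. This gives convexity and monotonicity. The bounds follow from taking $\tau=1$ and from $1-|z_n|\le1$. Equation \eqref{eq:bellman} is the dynamic programming equation.

For (ii), use \eqref{eq:bellman} to replace $1-|z_n|$ in the sum, write $\Gamma=\Gamma^+-\Gamma^-$, and telescope the bounded terms $\Gamma^+$. The right side of \eqref{eq:regret} vanishes for the rule that stops when $\Gamma\le0$. Part (iii) follows by comparing the two Bayes risks.

For (iv), randomization makes the value of \eqref{eq:B} a finite convex function of $\alpha\in(0,1]$, and it vanishes at $1-\rho$. It is positive for $\alpha<1-\rho$: feasibility forces $P_\infty(\tau\ge2)\ge1-\alpha/(1-\rho)$, which bounds $P^\lambda(\tau\ge2\mid t=1)$ away from zero. So it has a negative subgradient $-1/c$ at $\alpha$, and this $c$ works.
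\end{proof}

In a finite model we write $z(w)$ for the state after the word $w$, and we put $\Gamma(w)=\Gamma(z(w))$.

\subsection{Uncomputability of the optimal procedure}
We begin with the classical case, for comparison.
\begin{prop}\label{prop:known}
In a finite model with $I=1$ and rational $\alpha$, Problem \eqref{eq:B} has a computable solution.
\end{prop}

\begin{thm}\label{thm:main}
For every rational $\rho\in(0,1)$ there is an $\alpha_0>0$ such that the following holds for every rational $\alpha\in(0,\alpha_0)$ that is not an integer power of $1-\rho$.

(a) There is a finite model with $I=16$ and uniform $G$ in which \eqref{eq:B} has solutions, but none of them is computable.

(b) There is a symmetric finite model with $I=84$ in which \eqref{eq:M} has solutions, but none of them is computable.
\end{thm}
\begin{proof}
Both results are proved in Section \ref{sec:proofIII}.
\end{proof}

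\begin{rmk}
The optimal value can be approached by computable procedures. Postponing an optimal alarm by one slot with probability $\varepsilon$ costs at most $\varepsilon$ and multiplies $\PFA$ by $1-\varepsilon\rho$. This leaves room to truncate the procedure and round its probabilities. Hence, in these models, every feasible algorithm is strictly beaten by another one.
\end{rmk}

\subsection{Hardness of near-exact optimality}
Theorem \ref{thm:main} rests on words at which stopping and continuing are exactly tied. The next result allows a loss. For $\delta<1$ and small $\alpha$, this loss is larger than any fixed positive power of $\alpha$.

Consider a sequence of finite models indexed by $n$. We say that procedures $\tau_n$ have \emph{polynomial online cost} if one randomized algorithm makes the decision of $\tau_n$ in slot $j$ in time polynomial in $n+j$. The algorithm may consult a table whose size is polynomial in $n$. There is no limit on the effort spent to prepare this table.

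\begin{thm}\label{thm:pspace}
Fix a rational $\rho\in(0,1)$ and $\delta\in(0,1]$. There are symmetric finite models with uniform $G$ and rational levels $\alpha_n\to0$, constructible in time polynomial in $n$, with the following property. Suppose that feasible procedures $\tau_n$ have polynomial online cost and excess delay at most $\exp(-|\log\alpha_n|^\delta)$ in \eqref{eq:B} or in \eqref{eq:M}. Then $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. If they use no table, then $\mathsf{PSPACE}=\mathsf{BPP}$.
\end{thm}
\begin{proof}
See Section \ref{sec:proofIII}.
\end{proof}

\section{Extension: Memory in Multi-Source Monitoring}\label{sec:ext}
We now turn to $L$ independent sources that change at the same time. Source $l$ changes from $\mathcal N(0,1)$ to $\mathcal N(\lambda_l,1)$, where $\lambda_l$ lies in a set $\Lambda_l\subset(0,\infty)$ of size $I_l$. Thus $\Lambda=\Lambda_1\times\cdots\times\Lambda_L$ and $I=\prod_lI_l$.

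\begin{define}
A procedure $\tau$ \emph{uses $k$ smooth registers at time $n$} if there is a $C^1$ map $S:\mathbb R^{nL}\to\mathbb R^k$ such that, on $\{\tau>n\}$, $\tau$ is a measurable function of $S(X_1,\ldots,X_n)$, the later observations and an independent random seed.
\end{define}
Some regularity is needed here, since one real number can encode the whole past measurably. No regularity is asked of the decision rule. The SR charts and the tables of log-likelihood ratios in \cite{GBL} are smooth registers.

\begin{thm}\label{thm:gauss}
In this Gaussian model, let $G$ be any positive weights and let $0<\alpha<1-\rho$. If a solution of \eqref{eq:B} uses $k$ smooth registers at time $n$, then
\[
k\ge\min\Big\{n,\ \prod_{l=1}^LI_l\Big\}.
\]
Every solution agrees almost surely with a procedure that uses only the $\prod_lI_l$ SR charts.
\end{thm}
\begin{proof}
See Section \ref{sec:proofIV}.
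\end{proof}
The bound holds even when $G$ is a product measure. Independence reduces the memory needed for first-order optimality from exponential to linear in $L$ \cite{GBL}, but it gives no reduction for exact optimality.

\section{Proof}\label{sec:proof}
\subsection{Proofs in Section \ref{sec:main}}\label{sec:proofIII}
\emph{Proof of Proposition \ref{prop:known}.}
The functions $Q_\tau$ form a compact set under pointwise convergence. On this set $\PFA$ is continuous and $\ADD$ is lower semicontinuous, so a solution exists. By Lemma \ref{lem:gain}, there is a threshold $B$ such that this solution stops when $R_n>B$ and continues when $R_n<B$. Every rule of this form with $\PFA=\alpha$ is optimal. The $\PFA$ of a computable procedure can be computed to any accuracy by truncation.

If $B$ is rational, stop with probability $y$ when $R_n=B$. Then $\PFA$ is a computable continuous function of $y$ that passes through $\alpha$, so it equals $\alpha$ at some computable $y$.

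If $B$ is irrational, there are no ties. Let $\tau_{B'}$ stop when $R_n\ge B'$. If $\PFA(\tau_{B'})=\alpha$ for some rational $B'$, then $\tau_{B'}=\tau_B$, because the two rules are ordered and have the same $\PFA$. Otherwise, for every rational $B'$, we can compute the sign of $\PFA(\tau_{B'})-\alpha$, which tells us whether $B'<B$. Taking $B'=R_n$ implements $\tau_B$. \hfill$\square$

\medskip
Both hardness proofs use the following lemma, which confines the observer to the paths of a graph. We call $p_x=(1-\rho)g(x)$ the \emph{weight} of the letter $x$, and $r_i(x)$ its \emph{multipliers}. Thus $f_i(x)=p_xr_i(x)$.

Fix rational $\rho$ and $\alpha$ with $(1-\rho)^{m+1}<\alpha<(1-\rho)^m$ for an integer $m\ge1$. Fix $J\ge1$ and $I\in\{J+4,6J+12\}$. Take a directed graph with vertices $1,\ldots,N$, an initial vertex $s_0$ and $E$ edges. Each vertex lies on side 0 or side 1, and every edge changes side. Put
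\begin{gather*}
c=\Big(\sum_{k=1}^m(1-\rho)^{-k}\Big)^{-1}\le(1-\rho)^m,\qquad b=c/I,\qquad K=8I,\\
\Delta=\min\{1-\alpha(1-\rho)^{-m},\ \alpha(1-\rho)^{-m}-(1-\rho)\},\\
\eta=\frac{\rho\Delta}{m+1},\qquad p_*=\frac{\eta\rho(1-\rho)}{8I(E+1)},\qquad p=\frac{p_*}{2K^{N+1}} .
\end{gather*}
A \emph{path word} is a start letter $\st$ followed by the edges of a path from $s_0$. The charts $1,\ldots,J$ are called \emph{data charts}.

\begin{lem}\label{lem:embed}
Assume $b\le K^{-N-2}$. Choose rational offsets $|d(s)|\le\rho/4$ and rational edge weights $0<p_e\le p$. For the data charts, choose rational multipliers $0<r_i(e)\le K$ and $0<r_i(\st)\le1/b$. Let $p_\st=p_*b/2$. These choices extend to a finite model with $I$ candidates and uniform $G$ such that:

(a) For every path word $w$ ending at a vertex $s$,
\begin{equation}\label{eq:graph}
\Gamma(w)=d(s)-\sum_{i=1}^Jz_i(w)+\sum_{e\text{ leaving }s}p_e\,\Gamma^+(we).
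\end{equation}

(b) Problem \eqref{eq:B} has a solution, and every feasible $\tau$ has excess delay at least $\Reg(\tau)/c$.

(c) If $I=6J+12$, the model is symmetric and (b) also holds for \eqref{eq:M}.
\end{lem}
\begin{proof}
\emph{Construction.} Let $\Lambda=\mathbb Z_I$. The \emph{guards} of side 0 are the charts $0$ and $J+1$. The guards of side 1 are $J+2$ and $J+3$ if $I=J+4$, and $2J+3$ and $4J+7$ if $I=6J+12$. Charts that are neither data charts nor guards are \emph{spare}.

For each vertex $s$ we prescribe values $\zeta_i(s)$ for the non-data charts. The two guards of the side of $s$ get
\[
K^{-1-s}-b\qquad\text{and}\qquad K^{-1-(N+1-s)}-b .
\]
The other $I-J-2$ non-data charts get a common value, chosen so that all non-data values sum to $1-d(s)$. This value lies in $[1/(2I),1]$, and we call these charts \emph{large} at $s$. For a non-data chart $i$ and an edge $e$ from $s$ to $s'$, set
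\begin{equation}\label{eq:mult}
r_i(e)=\frac{\zeta_i(s')}{\zeta_i(s)+b}\le K^{N+1},\qquad r_i(\st)=\frac{\zeta_i(s_0)}b\le\frac1b .
\end{equation}
Along a path word the non-data charts then take exactly their prescribed values.

If $I=6J+12$, add $I-1$ copies of each of these letters, with the same weight and with the multipliers cyclically shifted. All letters introduced so far are called \emph{active}. Each has $p_x\le p_*$ and $f_i(x)\le p_*$. Their total probability is therefore at most $\eta\rho/8$ under $g$ and under each $f_i$, and their total weight is less than $\rho^2/8$.

Add two \emph{idle} letters. The letter $\circ$ has probability $1-\eta$ under $g$ and under every $f_i$. The other idle letter takes the remaining mass. All multipliers of both idle letters are at least $(1-\rho/8)/(1-\rho)\ge1+\rho/2$.

\emph{A stopping criterion.} Let $M$ be the supremum of $\Gamma$ over $\{|z|\ge1+\rho/8\}$. Idle letters preserve this set, and $\Gamma\le1/\rho$ everywhere. So \eqref{eq:bellman} gives $M<(1-\rho)M^+$, and hence
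\begin{equation}\label{eq:stop}
|z|\ge1+\rho/8\ \Longrightarrow\ \Gamma(z)<0 .
\end{equation}

\emph{Proof of (a).} We have $1-|z(w)|=d(s)-\sum_{i=1}^Jz_i(w)$. By \eqref{eq:stop}, it suffices to show that $|z(wx)|\ge1+\rho/8$ for every letter $x$ other than an unshifted edge leaving $s$. For an idle letter this follows from $(1+\rho/2)(1-\rho/4)\ge1+\rho/8$. For an active letter we find one chart that reaches at least $K/(2I)=4$.

Let $x$ be an unshifted edge leaving $\tilde s\ne s$. The guards of the side of $\tilde s$ are large at the target of $x$. So it suffices that $z_i(w)+b\ge K(\zeta_i(\tilde s)+b)$ for one of these guards. If $s$ and $\tilde s$ are on the same side, this holds because the two guards order the vertices in opposite ways. Otherwise these guards are large at $s$, and it holds because $1/(2I)\ge K\cdot K^{-2}$.

Let $x$ be a shifted edge. Among the positions $0,\ldots,J+1,2J+3,4J+7$ of the non-spare charts, each of the differences $J+1$ and $2J+4$ occurs only once modulo $I$. Hence one of the two shifted guards is a spare chart. It is large at $s$, and the same estimate applies.

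Let $x$ be $\st$ or a shifted copy of it. It has a multiplier of at least $1/(2Ib)$ on some non-data chart. (For a shifted copy, note that $I-J-2>J$.) On that chart $z_i(w)+b\ge K^{-N-1}\ge Kb$. This proves (a).

\emph{Proof of (b) and (c).} For $k<m$ we have $|z(\circ^k)|<1$, so $\Gamma(\circ^k)>0$. All coordinates of $z(\circ^m)$ equal $1/I$. By the estimates above, every letter leads from this state into the region \eqref{eq:stop}. Thus $\Gamma(\circ^m)=0$.

Let $\tau_1$ stop as soon as $\Gamma\le0$, and let $\tau_2$ stop as soon as $\Gamma<0$. Both have zero regret, and
\[
\PFA(\tau_1)\ge(1-\rho)^m(1-\eta)^m\ge(1-\rho)^m(1-\Delta)\ge\alpha .
\]
When $\tau_2$ stops we have $|z|\ge1$, so the posterior probability of no change is $(1+\rho|z|/c)^{-1}\le c/\rho$. Moreover, $\tau_2$ stops at the word $\circ^{m+1}$ except with probability at most $(m+1)\eta$. Hence
\[
\PFA(\tau_2)\le(1-\rho)^{m+1}+c(m+1)\eta/\rho\le(1-\rho)^m(1-\rho+\Delta)\le\alpha .
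\]
A mixture of $\tau_1$ and $\tau_2$ has $\PFA=\alpha$, and Lemma \ref{lem:gain}(iii) gives (b). If $I=6J+12$, the model is symmetric and both rules are invariant under the shift. The mixture then has the same delay for all $\lambda$. So \eqref{eq:B} and \eqref{eq:M} have the same value, and (c) follows.
\end{proof}

\medskip
\emph{Proof of Theorem \ref{thm:main}.}

\emph{Step 1: a machine.} There are disjoint computably enumerable sets $\mathcal A,\mathcal B\subset\mathbb N$ such that no computable set contains $\mathcal A$ and avoids $\mathcal B$ \cite[\S7.7]{Rogers}. In particular, $\mathcal A$ is infinite. Register machines with increments and conditional decrements compute all partial computable functions \cite[Ch.~11]{Minsky}. Take one that accepts the members of $\mathcal A$ and rejects those of $\mathcal B$, and code its registers as exponents of primes.

This gives a deterministic machine with finitely many labels that holds one integer $y$. Two of the labels, \emph{accept} and \emph{reject}, are halting. Every other label $\ell$ has a modulus $M_\ell\ge1$. If $y=M_\ell h+e$ with $0\le e<M_\ell$, the machine replaces $y$ by $A_{\ell e}h+B_{\ell e}$ and moves to a label determined by $(\ell,e)$. Here $A_{\ell e}$ and $B_{\ell e}$ are nonnegative integers. From $y=2^j$, the machine accepts if $j\in\mathcal A$ and rejects if $j\in\mathcal B$.

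\emph{Step 2: a program graph.} We build a finite directed graph of \emph{nodes}. A path in it carries two integer counters $y_1,y_2$, which start at zero and may become negative. A node may change one counter by $\pm1$ as the path leaves it. Other nodes \emph{test} a counter, and a path \emph{passes} the test if that counter is zero. The graph has the following parts.
\begin{itemize}
\item The initial \emph{input} node increments $y_1$. It has an edge to itself and an edge to the \emph{query} node. The query node leads to the junction of the initial label.
\item Each label $\ell$ has a \emph{junction} $U_\ell$. If $\ell$ is not halting, a loop at $U_\ell$ subtracts $M_\ell$ from $y_1$ and adds 1 to $y_2$. For each residue $e$, an exit subtracts $e$ from $y_1$, tests $y_1$, and leads to a junction $U_{\ell e}$.
\item A loop at $U_{\ell e}$ subtracts 1 from $y_2$ and adds $A_{\ell e}$ to $y_1$. An exit tests $y_2$, adds $B_{\ell e}$ to $y_1$, and leads to the junction of the next label.
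\item Every junction except \emph{reject} has an edge to a node $C_1$. A two-edge loop at $C_1$ decrements $y_1$. An edge leads from $C_1$ to $C_2$, where a two-edge loop decrements $y_2$. From $C_2$, three edges lead through a test of $y_1$ and a test of $y_2$ to the terminal \emph{prize} node.
\end{itemize}
The loops and exits at junctions are called \emph{segments}. Each is a chain with its own interior nodes. From $(y_1,y_2)=(k,0)$, the \emph{true run} is the sequence of segments that carries out the machine's computation on input $k$. It is infinite exactly when the machine does not halt.

Consider a path from the first junction to the prize that passes all tests. It must enter $C_1$ with $y_1,y_2\ge0$, and its remainder is then unique. Between its arrival at $U_\ell$ and the next test, $y_1$ never increases. So if it arrives with $y_1=M_\ell h+e$, it either leaves for $C_1$ after at most $h$ loops, or makes exactly $h$ loops and takes exit $e$. The same reasoning applies to $y_2$ at $U_{\ell e}$. Therefore \emph{the paths that reach the prize and pass all tests are exactly those that follow an initial part of the true run, move to $C_1$, and empty both counters.}

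\emph{Step 3: storing the counters in the charts.} Replace each node $a$ by two vertices, $a'$ on side 0 and $a''$ on side 1, joined by an edge of weight $p$. Replace each edge $a\to\tilde a$ by an edge $a''\to\tilde a'$ of weight $p_{a\tilde a}\le p$, to be chosen in Step 4. We apply Lemma \ref{lem:embed} with $J=12$, so that $I=16$ or $I=84$. The graph does not depend on $\alpha$. Choose $\alpha_0$ so that $b\le\min\{K^{-N-2},\rho/240\}$ in both cases.

Let $\gamma,\omega\in(0,1)$ be rationals, also chosen in Step 4. When a path enters a node after leaving $n$ nodes, $k$ of which were visits to the input node, define
\begin{equation}\label{eq:u}
(u_1,\ldots,u_6)=4^{-n-1}\big(2,\ 2^{y_1},\ 2^{-y_1},\ 2^{y_2},\ 2^{-y_2},\ \omega\gamma^k\big).
\end{equation}
Passing through a node $a$ multiplies $u_j$ by a factor $\mu_j(a)\in(0,1/2]$ that depends only on $a$. We also give each node signs $\epsilon_j(a)\in\{0,\pm1\}$, and we define $\varphi$ by $\sum_j\epsilon_ju_j=4^{-n-1}\varphi$:
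\[
\begin{array}{l|c|c}
\text{node}&(\epsilon_1,\ldots,\epsilon_6)&\varphi\\\hline
\text{test of }y_1&(-1,1,1,0,0,0)&2^{y_1}+2^{-y_1}-2\\
\text{test of }y_2&(-1,0,0,1,1,0)&2^{y_2}+2^{-y_2}-2\\
\text{query}&(0,0,0,0,0,1)&\omega\gamma^k\\
\text{prize}&(-1,0,0,0,0,0)&-2\\
\text{any other}&(0,0,0,0,0,0)&0
\end{array}
\]
At nodes with a nonzero sign, every $\mu_j$ equals $1/4$.

Index the twelve data charts by $(j,\pm)$. At a node $a$, put $D=1/\mu_j-1\ge1$ and $\kappa_\pm=1/2\mp\epsilon_j/6$, so that $\kappa_++\kappa_-=1$. Define base values
\[
\zeta_{j\pm}(a')=\frac b{D\kappa_\pm},\qquad \zeta_{j\pm}(a'')=\frac{b(1+D\kappa_\pm)}{D\kappa_\mp}.
\]
These are at most $5b$. Let $d(s)\le60b\le\rho/4$ be the sum of the twelve base values at $s$. Define the edge multipliers of the data charts by the first formula in \eqref{eq:mult}, so that they are at most 5. Let $r_{j\pm}(\st)=\zeta_{j\pm}(s_0)(1\pm u_j)/b$, with the initial values of \eqref{eq:u}. These choices satisfy the hypotheses of Lemma \ref{lem:embed}.

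We claim that, along every path word,
\begin{equation}\label{eq:dev}
z_{j\pm}=\zeta_{j\pm}(a')(1\pm u_j)\qquad\text{at each vertex }a'.
\end{equation}
An edge from $s$ to $s'$ maps $\zeta(s)(1+u)$ to $\zeta(s')(1+\theta u)$, where $\theta=\zeta(s)/(\zeta(s)+b)$. This factor is $1/(1+D\kappa_\pm)$ at $a'$ and $(1+D\kappa_\pm)/(1+D)$ at $a''$. The product is $\mu_j$ for both signs, which proves \eqref{eq:dev} by induction.

It follows that the data charts exceed their base values at $a'$ by a total of
\[
F=\sum_j\frac{bu_j}D\Big(\frac1{\kappa_+}-\frac1{\kappa_-}\Big)=\frac b2\sum_j\epsilon_ju_j=\frac b8\,4^{-n}\varphi ,
\]
where we used $D=3$ whenever $\epsilon_j\neq0$. At $a''$ the total is $-F$. Naming path words by their last vertex, we get from \eqref{eq:graph}
\[
\Gamma(a')=-F+p\Big(F+\sum_{a\to\tilde a}p_{a\tilde a}\Gamma^+(\tilde a')\Big)^+ .
\]
Let $W(a)=(8/b)4^n\Gamma(a')$ and $q_{a\tilde a}=p\,p_{a\tilde a}/4$. At the prize, $W=2$. At every other node $\varphi\ge0$, and so
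\begin{equation}\label{eq:W}
W(a)=-(1-p)\varphi+\sum_{a\to\tilde a}q_{a\tilde a}W^+(\tilde a).
\end{equation}
Here $p\le1/2$ and $\sum_{\tilde a}q_{a\tilde a}\le1/8$. Since $\Gamma\le1/\rho$, we have $W^+=O(4^n)$, and iterating \eqref{eq:W} gives $W\le2$ everywhere. At a failed test $\varphi\ge1/2$, so $W\le-1/4+2/8=0$. At a passed test $\varphi=0$. Unrolling \eqref{eq:W}, we find that $W$ at the first junction is twice the sum of $\prod q_{a\tilde a}$ over the paths described at the end of Step 2.

\emph{Step 4: making an infinite run an exact tie.} The $q_{a\tilde a}$ may be any rationals in $(0,2q]$, where $q=p^2/8$. Let $\gamma=q^2$, and set $q_{a\tilde a}=q$ with two exceptions. The edge from \emph{accept} to $C_1$ gets $2q$. The first edge of each segment is adjusted so that the product over the segment is $\beta\gamma^{-\sigma}$, where $\sigma$ is the change in $y_1+y_2$ along the segment. This is possible with one common rational $\beta\in(0,1/2)$, provided $\beta$ is small enough.

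On input $k$, suppose that the first $i$ segments of the true run end with counters $(y_1,y_2)$. Their product is $\beta^i\gamma^{k-y_1-y_2}$. Moving on to the prize contributes $q^5\gamma^{y_1+y_2}$. The whole path thus contributes $q^5\gamma^k\beta^i$, \emph{whatever the counters are}. This term is doubled at \emph{accept} and absent at \emph{reject}. Hence $W=2q^5\gamma^k\Sigma_k$ at the first junction, where
\[
\Sigma_k-\frac1{1-\beta}=
\begin{cases}
\beta^i\big(2-\frac1{1-\beta}\big)>0,&\text{if the run accepts after $i$ segments},\\
-\beta^i/(1-\beta)<0,&\text{if the run rejects after $i$ segments},\\
0,&\text{if the run is infinite}.
\end{cases}
\]
Choose $\omega=2q^6/((1-p)(1-\beta))$. By \eqref{eq:W}, at the query node
\[
W=2q^6\gamma^k\Big(\Sigma_k-\frac1{1-\beta}\Big).
\]

\emph{Step 5: conclusion.} Let $w_k$ be the path word that passes $k$ times through the input node and ends at the first vertex of the query node. By Step 4, $\Gamma(w_k)>0$ if the machine accepts $k$, and $\Gamma(w_k)<0$ if it rejects $k$.

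Every proper prefix of $w_k$ has $\Gamma>0$. For the empty word, $\Gamma\ge1$. Any other proper prefix ends at a vertex of the input node, where $F=0$. Since $\mathcal A$ is infinite, it extends through such vertices to $w_{k'}$ for some accepted $k'$, and positivity follows from \eqref{eq:graph}.

By Lemma \ref{lem:embed}, solutions exist and have zero regret. Every word has positive probability. So \eqref{eq:regret} forces every solution $\tau$ to satisfy
\[
Q_\tau(w_{2^j})=1\quad(j\in\mathcal A),\qquad Q_\tau(w_{2^j})=0\quad(j\in\mathcal B).
\]
If $\tau$ were computable, we could evaluate $Q_\tau(w_{2^j})$ to within $1/3$ and compare the result with $1/2$. This would give a computable set that contains $\mathcal A$ and avoids $\mathcal B$, a contradiction. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{thm:pspace}.}
Quantified Boolean formulas are $\mathsf{PSPACE}$-complete \cite[Ch.~4]{AB}. Hence there are NAND circuits $\Phi_n(u,v_1,\ldots,v_k)$, constructible in polynomial time, such that it is $\mathsf{PSPACE}$-complete to decide for $u\in\{0,1\}^n$ whether
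\begin{equation}\label{eq:qbf}
\exists v_1\,\forall v_2\,\exists v_3\cdots\quad\Phi_n(u,v_1,\ldots,v_k)=1 .
\end{equation}
Each wire runs from a \emph{producer} (an input bit, a variable or a gate) to one gate, its \emph{consumer}.

\emph{Step 1: a layered graph.} The layers are as follows, and their sides alternate.
\begin{itemize}
\item A root is followed by $n$ input layers of two vertices each, which choose the bits of $u$, and then by a query vertex. Consecutive layers are completely joined. The query vertex leads to $O_1(1)$.
\item For each $i\le k$ there are three layers, $\{O_i(y)\}$, $\{A_i(y_0,y_1)\}$ and $\{B_i(v,y)\}$, indexed by bits. The vertex $O_i(y)$ leads to those $A_i(y_0,y_1)$ with $y_0\vee y_1=y$ if $i$ is odd, and with $y_0\wedge y_1=y$ if $i$ is even. The vertex $A_i(y_0,y_1)$ leads to $B_i(0,y_0)$ and $B_i(1,y_1)$. The vertex $B_i(v,y)$ chooses $v_i=v$ and leads to $O_{i+1}(y)$.
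\item Each $O_{k+1}(y)$ is followed by its own sequence of completely joined layers, one for each gate in topological order, and then by a final vertex. A vertex in a gate layer chooses a row of that gate's truth table. For the output gate, only the rows with output $y$ are present.
\end{itemize}
Give each wire a counter $h$, initially zero. Its producer adds $+1$ or $-1$ according to the bit it chooses. Its consumer subtracts $+1$ or $-1$ according to the bit it claims to read. Then $2^h+2^{-h}$ equals 2 before production and $5/2$ between production and consumption. Afterwards it equals 2 if the two bits agree and $17/4$ if they do not. The sum over all wires is therefore $\nu(s)+\frac94D$, where $\nu(s)$ depends only on the current layer and $D$ counts the disagreements so far.

Give every edge the weight $p$. Given vertex payoffs $\pi(s)$, define $W$ on paths by
\begin{equation}\label{eq:W2}
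W(s)=\pi(s)-\tfrac94D+p\sum_{s\to s'}W^+(s').
\end{equation}
Let $a_{k+1}=p^{H+1}$, where $H$ is the number of gates, and let $a_i=p^3a_{i+1}$. Take $\pi=1$ at the root, the input vertices and the final vertices. Take $\pi=-p^2a_{i+1}$ at each $A_i$ and $\pi=-pa_1/2$ at the query vertex. Take $\pi=0$ elsewhere.

After a disagreement, $W<0$. Exactly one choice of rows causes no disagreement, so $W(O_{k+1}(y))=a_{k+1}\mathbf 1\{\Phi_n=y\}$. For bits we have $(x+x'-1)^+=xx'$. Backward induction now shows that $W(O_i(y))$ equals $a_i$ if the formula with $v_1,\ldots,v_{i-1}$ fixed has truth value $y$, and equals zero otherwise. At the query vertex, therefore, $W=pa_1/2$ if \eqref{eq:qbf} is true and $W=-pa_1/2$ if it is false. Note that $pa_1\ge p^N$. At all earlier vertices $W\ge1$.

\emph{Step 2: the model.} Apply Lemma \ref{lem:embed} with two data charts for each wire, $I=6J+12$, and $\alpha_n=(1-\rho/2)(1-\rho)^m$. Here $m=n^A$ for a large integer $A$. Let $\omega=\rho/(8J)$. For the data charts take $r_i(\st)=\omega/b$. On an edge that changes the counter of a wire by $h'$, let the two charts of that wire have multipliers $2^{\pm h'}$. Set $d(s)=\omega(\nu(s)+\pi(s))$, so that $|d(s)|\le\rho/4$.

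Along a path word these two charts equal $\omega2^{\pm h}$, up to the contribution of the terms $b$ added after the first slot. That contribution is at most $4Nb$ for each chart. Comparing \eqref{eq:graph} with \eqref{eq:W2}, and using that the weights sum to less than $1/2$, we get
\[
|\Gamma-\omega W|\le8NJb .
\]
The numbers $N$, $E$ and $J$ are polynomial in $n$. Hence $N\log(1/p)=O(n^C\log m)$ for a constant $C$ that does not depend on $A$, while $b\le(1-\rho)^m$. Fix $A>C/\delta$. For large $n$ we then have $b\le K^{-N-2}$ and $8NJb\le\omega p^N/4$. The finitely many remaining $n$ play no role. All entries of the model are explicit rationals of polynomial length.

\emph{Step 3: the reduction.} Let $w_u$ be the path word that enters $u$ and ends at the query vertex. Then $|\Gamma(w_u)|\ge\omega p^N/4$, and the sign of $\Gamma(w_u)$ gives the truth value of \eqref{eq:qbf}. Every proper prefix has $\Gamma\ge\omega p^N/4$.

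Feed $w_u$ to $\tau_n$, and answer ``true'' if it has not stopped. The product of the weights along $w_u$, or along any prefix of it, is at least $p_\st p^N$. If the answer is wrong with probability at least $1/3$, then by \eqref{eq:regret} and Lemma \ref{lem:embed} the excess delay is at least
\[
\frac\rho c\cdot\frac{p_*b}2\,p^N\cdot\frac13\cdot\frac{\omega p^N}4=\frac{\rho\,\omega\,p_*\,p^{2N}}{24I}=\exp\big(-O(n^C\log n)\big).
\]
Since $|\log\alpha_n|^\delta\ge(\rho n^A)^\delta$, this exceeds the permitted excess delay for large $n$. So $\tau_n$ decides \eqref{eq:qbf} with error below $1/3$ in polynomial time. Without a table, this gives $\mathsf{PSPACE}=\mathsf{BPP}$. With a table, Adleman's argument \cite[Ch.~7]{AB} amplifies the success probability and fixes the random bits, which gives $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. \hfill$\square$

\subsection{Proofs in Section \ref{sec:ext}}\label{sec:proofIV}
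\emph{Proof of Theorem \ref{thm:gauss}.}
Take $c$ from Lemma \ref{lem:gain}(iv), and let $\mathbf 1=(1,\ldots,1)\in\mathbb R^L$. Here $r_\lambda(x)=\exp(\lambda\cdot x-\|\lambda\|^2/2)/(1-\rho)$ and $\lambda\cdot\mathbf 1>0$. So $s\mapsto\Gamma(T_{x+s\mathbf 1}z)$ is continuous, strictly decreasing, and has exactly one zero. Ties therefore have probability zero. By \eqref{eq:regret}, every solution equals
\[
\tau^*=\inf\{n:\Gamma(z_n)\le0\}
\]
almost surely. This proves the last assertion of the theorem.

Choose $x^*$ with very negative coordinates and off finitely many hyperplanes. We may then assume that the numbers $\varrho_\lambda=r_\lambda(x^*)$ are distinct and that $T_{x^*}$ maps $\{|z|<1\}$ into itself. On this set $\Gamma>0$.

\emph{Step 1: distinct states lead to distinct alarms.} Let $z\ne z'$ with $|z|,|z'|<1$. Among the coordinates in which they differ, let $\lambda^*$ have the largest $\varrho_\lambda$. Without loss of generality $z_{\lambda^*}>z'_{\lambda^*}$. From both states, observe $x^*$ for $j$ slots and then $s_j\mathbf 1$. Call the resulting states $y_j$ and $y_j'$, and choose $s_j$ so that $\Gamma(y'_j)=0$.

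Since $1\le|y'_j|\le1/\rho$, the $s_j$ are bounded. Hence $y_j$ and $y_j'$ stay in a compact box inside the open orthant, on which the convex function $\Gamma$ is Lipschitz with some constant $C$. By Lemma \ref{lem:gain}(i),
\[
\Gamma(y_j)-\Gamma(y'_j)\le-(y_j-y'_j)_{\lambda^*}+C\sum_{\lambda\ne\lambda^*}|(y_j-y_j')_\lambda| .
\]
Now $(y_j-y'_j)_\lambda=r_\lambda(s_j\mathbf 1)\varrho_\lambda^j(z_\lambda-z'_\lambda)$, so the right side is negative for large $j$. After decreasing $s_j$ slightly, we have $\Gamma(y_j)<0<\Gamma(y'_j)$. By continuity, $\tau^*$ started from $z$ and $\tau^*$ started from $z'$ differ on a nonempty open set of future observations.

\emph{Step 2: the reachable states have full rank.} Regard $z_n$ as a smooth function of $(x_1,\ldots,x_n)$. At $(x^*,\ldots,x^*)$, the derivative of its coordinate $\lambda$ as $x_i$ moves in the direction $\mathbf 1$ is
\[
(\lambda\cdot\mathbf 1)\,b_\lambda\sum_{j=1}^i\varrho_\lambda^{\,n-j+1}.
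\]
Taking differences in $i$ gives a Vandermonde matrix with nonzero scale factors. So the Jacobian of $z_n$ has rank at least $\min\{n,I\}$ on some open set $O$ of histories. We may shrink $O$ so that $|z_i|<1$ on $O$ for all $i\le n$. Then $\tau^*>n$ on $O$.

\emph{Step 3: conclusion.} Let $S$ be the register map of a solution. The Jacobian of $S$ attains its maximal rank over $O$ on an open subset. By the constant rank theorem, part of this subset has $C^1$ coordinates $(u,v)$, ranging over a box, in which $S$ depends only on $u$ and $\dim u\le k$.

By Fubini's theorem, for almost every $(u,v,v')$, the histories $(u,v)$ and $(u,v')$ give the same value of $\tau^*$ for almost every future. Step 1 then gives $z_n(u,v)=z_n(u,v')$. By continuity, $z_n$ depends only on $u$ throughout the box. Its rank is thus at most $k$, and Step 2 gives $k\ge\min\{n,I\}$. \hfill$\square$

\section{Conclusion}\label{sec:con}
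A bank of SR charts together with its optimal stopping rule can simulate a register machine. As a consequence, Shiryaev's exact solution has no algorithmic extension to general finite sets of post-change distributions, under either the weighted or the worst-case delay. In specially constructed models, even an excess delay of $\exp(-|\log\alpha|^\delta)$ is out of reach at polynomial online cost unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. For Gaussian sources with positive candidate means, exact optimality with a fixed number of smooth registers requires as many registers as there are charts. We do not know whether uncomputability occurs for $2\le I\le15$, or whether the hardness result extends to Gaussian sources.

\end{document}
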